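# A Short Proof of an M-Well-Posedness Criterion for Generalized Set Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lin's main criterion for the M-well-posedness of generalized set equilibrium problems, with its hypotheses unchanged. The criterion concerns a finite-dimensional decision space, upper semicontinuous compact-valued data, and a nonempty bounded solution set. It also assumes cone-concavity, a strictness condition at solutions, a bounded selection condition, and upper Hausdorff continuity of the minimizing mapping. The proof consists of one limit of vectors and one explicit neighborhood of the origin, and it needs no separation lemma. The method also yields Lin's second criterion. His third criterion fails as printed, as an example shows, and holds once the bounded selection condition is added.

## 1. Introduction and Preliminaries

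Throughout, $X,Y,Z$ are real Hausdorff topological vector spaces, and $X$ is finite dimensional with a norm $\|\cdot\|$. The set $K\subset X$ is nonempty, closed and convex, and $C\subset Y$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. For a set-valued mapping $F$, we write $F(A)$ for the union of its values on $A$.

Given $f:Z\times K\times K\rightrightarrows Y$ and $T:K\rightrightarrows Z$, the generalized set equilibrium problem (GSEP) asks for a point $x\in K$ such that, for some $s\in T(x)$,

$$f(s,x,K)\cap(-\operatorname{int}C)=\emptyset. \tag{1}$$

These points $x$ form the solution set $\Omega$.

Well-posedness of such a problem means that approximate solutions approach $\Omega$. The notion considered here comes from the work of Miglierina and Molho [1] in vector optimization, and Bianchi, Kassay and Pini [2] studied it for vector equilibrium problems. Lin [3] carried it over to (GSEP). His main criterion, [3, Theorem 10], extends [2, Theorem 1], and our purpose is to simplify its proof.

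We retain two ideas from [3]. Bounded and unbounded sequences are handled separately, and an unbounded sequence is pulled back along segments toward a solution. The latter is a standard device in the study of recession directions; see [4, Section 8]. What we remove is the separation of sets from the cone, on which both cases in [3] rest, together with an auxiliary sequence of parameters. Our comparison is with [3], which contains the only proof of the set-valued statement known to us. For the content of [2] we rely on the account in [3].

The minimizing mapping of (GSEP) is

$$\Phi(s,x)=\{\eta\in f(s,x,K): f(s,x,K)\cap(\eta-\operatorname{int}C)=\emptyset\},\qquad (s,x)\in Z\times K. \tag{2}$$

Thus $\Phi(s,x)$ is the possibly empty set of weakly minimal points of $f(s,x,K)$.

**Definition 1** (see [3]). A sequence $\{(s_n,x_n)\}$ with $x_n\in K$ and $s_n\in T(x_n)$ is *minimizing* if each neighborhood of $0$ in $Y$ meets $\Phi(s_n,x_n)$ for all large $n$.

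Subsequences of a minimizing sequence are again minimizing.

**Definition 2** (see [3]). (GSEP) is *M-well-posed* if $\Omega\ne\emptyset$ and $\operatorname{dist}(x_n,\Omega)\to0$ along every minimizing sequence.

This is the neighborhood condition of [3, Definition 3], written in terms of the norm of $X$.

**Definition 3** (see [3, 5]). A set-valued mapping $F$ is

(i) *upper semicontinuous* if, for every $u$ and every open set $O\supset F(u)$, some neighborhood $N$ of $u$ satisfies $F(N)\subset O$;

(ii) *upper Hausdorff continuous* if, for every $u$ and every neighborhood $W$ of $0$, some neighborhood $N$ of $u$ satisfies $F(N)\subset F(u)+W$, and *above-$C$-upper Hausdorff continuous* if this holds with $F(u)+W-C$ on the right;

(iii) *above-$C$-concave* on $K$ if, for all $x,x'\in K$ and $t\in[0,1]$,

$$(1-t)F(x)+tF(x')\subset F((1-t)x+tx')-C.$$

The only auxiliary fact needed is classical (see [6]). We include its proof.

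**Lemma 4.** *An upper semicontinuous compact-valued mapping $F$ on a compact space $L$ has a compact graph. In particular, $F(L)$ is compact.*

*Proof.* Take a net $(u_\alpha,e_\alpha)$ in the graph, and pass to a subnet with $u_\alpha\to u$. Suppose that no point of $F(u)$ is a cluster point of $(e_\alpha)$. Then $F(u)$ is covered by finitely many open sets, each of which $e_\alpha$ eventually avoids. By upper semicontinuity, their union eventually contains $e_\alpha$, a contradiction. So the net has a cluster point in the graph. □

## 2. Criteria for M-Well-Posedness

We begin with the main criterion, [3, Theorem 10].

**Theorem 5.** *Let $X,Y,Z,K,C$ be as in Section 1. Let $f$ and $T$ be upper semicontinuous with nonempty compact values, and let $f(s,x,x)=\{0\}$ whenever $x\in K$ and $s\in T(x)$. Assume that*

(i) *$\Omega$ is nonempty and bounded;*

(ii) *$\Phi$ is upper Hausdorff continuous on $T(K)\times K$;*

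(iii) *$f(s,a,y)\cap(-C)=\emptyset$ whenever $a\in\Omega$, $s\in T(K)$ and $y\in K\setminus\Omega$;*

(iv) *$f(s,\cdot,y)$ is above-$C$-concave on $K$ whenever $s\in T(K)$ and $y\in K$;*

(v) *for each minimizing sequence $\{(s_n,x_n)\}$ and each $(s,y)\in T(K)\times K$, there is a bounded sequence $\{\zeta_n\}$ in $Y$ with $\zeta_n\in f(s,x_n,y)$.*

*Then (GSEP) is M-well-posed.*

*Proof.* Let $\{(s_n,x_n)\}$ be minimizing.

*Step 1: $\{x_n\}$ is bounded.* Otherwise we may assume that $\|x_n\|\to\infty$. Fix $a\in\Omega$ and $r>\operatorname{diam}\Omega$. For large $n$, put

$$t_n=\frac{r}{\|x_n-a\|}\in(0,1),\qquad v_n=(1-t_n)a+t_nx_n\in K.$$

Then $t_n\to0$ and $\|v_n-a\|=r$. Along a subsequence, $v_n\to y\in K$, and $y\notin\operatorname{cl}\Omega$ because $\|y-a\|=r$.

Fix $s\in T(y)$ and $p\in f(s,a,y)$, and take a bounded sequence $\zeta_n\in f(s,x_n,y)$ from (v). By (iv), there are $q_n\in f(s,v_n,y)$ with

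$$(1-t_n)p+t_n\zeta_n-q_n\in-C. \tag{3}$$

Since $f$ is upper semicontinuous and $f(s,y,y)=\{0\}$, we have $q_n\to0$. Hence the vector in (3) tends to $p$. As $C$ is closed, $p\in-C$, contrary to (iii).

*Step 2: $\operatorname{dist}(x_n,\Omega)\to0$.* Otherwise, by Step 1, we may assume that all $x_n$ lie in a compact set $L\subset K\setminus\operatorname{cl}\Omega$. By Lemma 4, $\{(s_n,x_n)\}$ has a cluster point $(s,x)$ with $x\in L$ and $s\in T(x)$. Since $x\notin\Omega$, there is $w\in f(s,x,K)\cap(-\operatorname{int}C)$. The set

$$U=\tfrac12w+\operatorname{int}C \tag{4}$$

is an open neighborhood of $0$. So $\Phi(s_n,x_n)$ meets $U$ for all large $n$, while (ii) gives $\Phi(s_n,x_n)\subset\Phi(s,x)-U$ for infinitely many $n$. Therefore some $\eta\in\Phi(s,x)$ lies in $U+U\subset w+\operatorname{int}C$. Thus $w\in f(s,x,K)\cap(\eta-\operatorname{int}C)$, contrary to (2). □

**Remark 6.** Lin also assumes that $Y$ is regular and that each $f(\cdot,\cdot,y)$ is above-$C$-upper Hausdorff continuous. Both conditions are automatic here, and neither was invoked. The proof also made no use of the pointedness of $C$ or the compactness of the values of $f$.

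**Remark 7.** The proof differs from that in [3] at two points.

(a) For an unbounded sequence, [3] chooses a parameter in $T(v_n)$ for each $n$, extracts a limit of these parameters, and separates a compact value of $f$ from $-C$ by [3, Lemma 9]. We choose a single parameter after $y$ is known, so only the limit in (3) remains. A fixed parameter is also what (v) requires; in [3], condition (v) is applied with a varying one.

(b) For a bounded sequence, [3] characterizes solutions through $\Phi$ and applies the same separation lemma to $\Phi(s,x)$. That lemma requires a compact set disjoint from $-C$, and neither property is established there. We use the neighborhood (4) instead, which comes directly from the failure of (1) and requires nothing further of $\Phi(s,x)$.

Step 1 is independent of (ii), so it also serves for a criterion in which $\Phi$ need not be continuous.

**Theorem 8.** *Keep the assumptions of Theorem 5, but replace* (ii) *and* (iii) *by the following:*

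(ii′) *$\Phi(s,x)\subset f(s,x,\operatorname{cl}\Omega)$ and $0\notin f(s,x,\operatorname{cl}\Omega)$ whenever $x\in K\setminus\operatorname{cl}\Omega$ and $s\in T(x)$;*

(iii′) *$f(s,a,y)\cap(-C)=\emptyset$ whenever $a\in\Omega$, $s\in T(K)$ and $y\in K\setminus\operatorname{cl}\Omega$.*

*Then (GSEP) is M-well-posed.*

*Proof.* Step 1 above applies unchanged, since its point $y$ lies outside $\operatorname{cl}\Omega$. If the conclusion fails, there is therefore a minimizing sequence with all $x_n$ in a compact set $L\subset K\setminus\operatorname{cl}\Omega$. By Lemma 4, the sets

$$G=\{(s,x):x\in L,\ s\in T(x)\},\qquad A=f(G\times\operatorname{cl}\Omega)$$

are compact. By (ii′), $Y\setminus A$ is a neighborhood of $0$ that meets no $\Phi(s_n,x_n)$, a contradiction. □

**Remark 9.** Theorem 8 contains Lin's second criterion, [3, Theorem 14]. There $\Omega$ is compact, and the hypotheses include (iii), (iv), (v), the inclusion in (ii′), and the implication

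$$f(s,x,z)\cap C\ne\emptyset\ \Longrightarrow\ f(s,z,x)\cap(-C)\neq\emptyset\qquad(x,z\in K,\ s\in T(K)).$$

Together with (iii), this implication gives $0\notin f(s,x,z)$ for $x\in K\setminus\Omega$ and $z\in\Omega$. So (ii′) holds.

Lin's third criterion, [3, Theorem 15], has the same general assumptions on $f$ and $T$. It assumes (i), (iv), the inclusion in (ii′), lower semicontinuity of $f$ in $s$, and

$$f(s,x,z)\cap(-C)=f(s,z,x)\cap(-C)=\emptyset\qquad(z\in\operatorname{cl}\Omega,\ x\in K\setminus\operatorname{cl}\Omega,\ s\in T(K)). \tag{5}$$

These conditions imply (ii′) and (iii′), so Theorem 8 proves that criterion when (v) is added. In [3], the bounded selection is instead taken from lemmas concerning only mappings of the form $F(y)-F(x)$. The next example shows that an additional hypothesis is needed.

**Example 10.** Condition (v) cannot be omitted from Theorem 5 or Theorem 8, and [3, Theorem 15] is false as printed.

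*Solution.* Take $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $K=[0,\infty)$ and $T(x)=\{x\}$. Put

$$b(x,y)=(y-x,\ x-y),\qquad d(x,y)=\bigl(y\min\{1,e^{x-y}\}-x,\ x-y\bigr),$$

$$f(s,x,y)=e^{-s}\{b(x,y),\,d(x,y)\}. \tag{6}$$

The mapping $f$ is upper and lower semicontinuous with compact values, and $f(s,x,x)=\{0\}$. Condition (iv) holds because $b$ is affine in $x$ and $d(x,y)\in b(x,y)-C$.

Fix $x\geq0$. We have $b(x,0)=d(x,0)=(-x,x)$. For $y>0$, the first coordinates of $b(x,y)$ and $d(x,y)$ exceed $-x$. As $y\to\infty$, the coordinates of $d(x,y)$ tend to $-x$ and $-\infty$, respectively. Hence $(-x,x)$ is the only weakly minimal point among all these vectors, and one of them lies in $-\operatorname{int}C$ exactly when $x>0$. Consequently,

$$\Phi(s,x)=f(s,x,0)=\{e^{-s}(-x,x)\},\qquad \Omega=\{0\}. \tag{7}$$

This gives (i), (ii) and the inclusion in (ii′). For $x>0$, the points of $f(s,0,x)$ have positive first coordinate, and the point of $f(s,x,0)$ has positive second coordinate. Thus (5), (iii), (ii′) and (iii′) hold as well.

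However, (7) shows that $(s_n,x_n)=(n,n)$ is minimizing, while $\operatorname{dist}(x_n,\Omega)=n$. So (GSEP) is not M-well-posed. □
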